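\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Om}{\Omega}
\newcommand{\vphi}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\pl}{\partial}
\newcommand{\RRR}{{\mathbb R}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{Which ridges occur on a solution to Newton's least resistance problem, and how they meet}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Newton's problem for convex bodies asks to minimize $\int_\Om(1+|\nabla u|^2)^{-1}dx$ over concave functions $u:\Om\to[0,M]$ on a planar convex base $\Om$. Plakhov found necessary conditions on the dihedral angle at a ridge point of a solution. We prove the converse: every angle satisfying his conditions occurs, to any prescribed accuracy, on all solutions over an open set of bases. This determines the closure of the set of dihedral angles of optimal bodies.

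We also find a law governing conical points. At such a point all edges of the tangent cone, with at most two exceptions, turn one of Plakhov's inequalities into an equality, and below the top of the body exactly one edge ascends. Finally, we prove that conical points below the top do exist, and that they approximate every mirror symmetric trihedral cone allowed by this law.
\end{abstract}

\section{Introduction}

In the {\it Principia} \cite{N}, Newton asked which body of revolution of given length and width suffers the least drag in a stream of particles that bounce off it elastically and never meet one another. Buttazzo and Kawohl \cite{BK} posed the question for arbitrary convex bodies. Fix $M>0$ and a {\it base}, that is, a compact convex set $\Om\subset\RRR^2$ with interior points.

\begin{quote}
Minimize
$$
F(u)=\int_\Om f(\nabla u)\,dx,\qquad f(p)=\frac1{1+|p|^2},
$$
among concave functions $u:\Om\to[0,M]$.
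\end{quote}

Minimizers, called {\it optimal functions} below, exist, and the length of their gradient takes no values in $(0,1)$ \cite{BFK}. Over a disc they are not radial \cite{BrFK}, and computations \cite{LO,W} show developable pieces joined along ridges. Certain conical pieces of surface are excluded in \cite{LWZ}. An optimal body is the closed convex hull of its singular points \cite{P1}, so it is natural to ask which singularities it can have.

For an interior point $x$ of $\Om$, the {\it slopes} of $u$ at $x$ are the elements of
$$
K(x)=\{p\in\RRR^2:\ u(y)\le u(x)-p\cdot(y-x)\ \text{for all }y\in\Om\}.
$$
The point is {\it regular}, a {\it ridge point} or a {\it conical point} according as $K(x)$ has dimension $0$, $1$ or $2$. The set $K(x)$ determines the tangent cone of the body, and its edges correspond to the dihedral angles of the cone. Compact sets are always compared in the Hausdorff metric.

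Consider an oriented line at distance $\tan\theta$ from the origin. To a point $p$ on it assign the angle $\vphi_p\in(-\pi/2,\pi/2)$ such that $\tan\vphi_p/\cos\theta$ is the signed distance to $p$ from the point of the line nearest to the origin. A segment thus has three angles: $\theta$, and the angles $\vphi_1>\vphi_2$ of its endpoints. These are the angles used by Plakhov in \cite{P2}. Call a segment $[a,b]$ {\it admissible} if $|a|,|b|\notin(0,1)$ and
\begin{equation}\label{adm}
2\vphi_1+\vphi_2\le\pi/2,\qquad \vphi_1+2\vphi_2\ge-\pi/2 .
\end{equation}
A segment satisfying \eqref{adm} is {\it subcritical} if both inequalities are strict, and {\it critical} otherwise. These notions do not depend on the orientation.

The main theorem of \cite{P2} says that $K(x)$ is admissible at every ridge point of an optimal function. That paper does not decide which admissible angles occur, and leaves conical points aside. It conjectures that over a disc, when the top $\{u=M\}$ has interior points, all singular points below the top are ridge points with $\theta\ne0$ and $\vphi_1=-\vphi_2$. For other bases the structure of singular points is left open.

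Our first result is that there are no further closed conditions on ridge points.

\begin{theorem}\label{t1}
Let $[a,b]$ be an admissible segment and $\delta>0$. There exist $M>0$ and a nonempty open set of bases over each of which every optimal function has a top with interior points, and a ridge point $x$ with $K(x)$ within $\delta$ of $[a,b]$.
\end{theorem}

Conical points are more rigid: their angles satisfy equations. Write $q\preceq p$ if $q=p$, or if $2\vphi_p+\vphi_q\ge\pi/2$ on the line oriented from $q$ to $p$. In the second case $|q|<|p|$.

If the origin is not interior to a planar convex body $K$, then $K$ is seen from the origin between two extreme rays. Let $a$ and $b$ be the farthest points of $K$ on these rays. They divide $\pl K$ into the {\it inner arc}, which faces or contains the origin, and the {\it outer arc}, which we order from $a$ to $b$.

\begin{theorem}\label{t2}
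Let $x$ be a conical point of an optimal function and $K=K(x)$. Then $0$ is not interior to $K$, all edges of $K$ are admissible, and the following holds.

(a) The inner arc is the single edge $[a,b]$, unless $0$ is an extreme point of $K$. In that case it consists of the two critical edges $[a,0]$ and $[0,b]$.

(b) The extreme points on the outer arc split into an initial group containing $a$ and a final group containing $b$. If $q$ precedes $p$, then $q\preceq p$ when both are in the initial group, and $p\preceq q$ when both are in the final group.

Consequently, all edges of $K$ except at most two are critical.
\end{theorem}

If $u(x)<M$, edges of the inner arc correspond to edges of the tangent cone that ascend from its vertex, and edges of the outer arc to those that descend. This gives the following.

\begin{corollary}\label{c1}
At a conical point below the top, exactly one edge of the tangent cone ascends. If the cone is trihedral, at least one of the two descending edges is critical, and the steeper of its two faces is the one between the descending edges. If the cone also has a vertical plane of symmetry, this holds for both descending edges.
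\end{corollary}

All trihedral cones with two such critical edges are realized.

\begin{theorem}\label{t3}
Let $a,b$ be linearly independent, $c=\lambda a+\mu b$ with $\lambda,\mu>0$ and $\lambda+\mu>1$, and $1\le|a|,|b|<|c|$. Suppose that $[a,c]$ and $[b,c]$ are critical. For every $\delta>0$ there exist $M>0$ and a nonempty open set of bases over each of which every optimal function has a top with interior points, and a conical point $x$ with $0<u(x)<M$ and $K(x)$ within $\delta$ of the triangle $abc$.
\end{theorem}

\begin{corollary}\label{c2}
Every neighborhood of every base contains a nonempty open set of bases over which, for a suitable $M$, all optimal functions have a top with interior points and a conical point below the top.
\end{corollary}

\begin{remark}\rm
An open set of bases contains bases with analytic boundary of positive curvature. So the singularities above do not require corners of the base, and the conclusion of the conjecture in \cite{P2} fails for smooth bases arbitrarily close to the disc. We make no claim about the disc itself. Nor do we decide whether $K(x)$ is always a polygon, or whether the other cones allowed by Theorem \ref{t2} occur.
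\end{remark}

The examples are obtained by cutting a corner of a polygon repeatedly, at smaller and smaller scales. Each cut leads to a limit problem that can be solved exactly. A cut almost parallel to a side makes the face over that side steeper while hardly turning it, and such steps approach every admissible angle.

\section{Slopes of concave functions}

Concave functions are taken upper semicontinuous, and so are continuous on segments. The letter $C$ denotes various positive constants. We write $B_r$ for the disc of radius $r$ about the origin. An {\it extreme slope} of $u$ is an extreme point of some $K(x)$.

We use the following standard facts \cite[\S\S 24, 25]{R}. Extreme slopes are limits of values of $-\nabla u$. There are at most countably many conical points. If $u_n\to u$ locally uniformly and $x_n\to x$, then all limit points of the sets $K_n(x_n)$ lie in $K(x)$. In particular, the gradients converge almost everywhere and the resistances over bounded sets converge. By rescaling competitors it follows that, for fixed $M$, a limit of optimal functions over bases $\Om_n\to\Om$ is optimal over $\Om$.

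By \cite[Theorem 2.3]{BFK}, nonzero extreme slopes of an optimal function have length at least $1$. Vertical stretching shows that $\max u=M$. Since the tangent planes are nonnegative on $\Om$, we obtain
\begin{equation}\label{dist}
u(x)\ge\min\{M,\ {\rm dist}(x,\pl\Om)\}.
\end{equation}

The conjugate function
$$
W(p)=\max_{x\in\Om}\,(u(x)+p\cdot x)
$$
is convex, and $u(x)=\inf_p(W(p)-p\cdot x)$. For interior $x$ the function $W(p)-p\cdot x$ grows linearly at infinity, and its set of minimizers is $K(x)$. Thus $W$ is affine on $K(x)$. Also, if $K(y)$ contains a relative interior point of $K(x)$, then it contains $K(x)$.

Put $T_p(q)=f(p)+\nabla f(p)\cdot(q-p)$ and $f_0(t)=1/(1+t^2)$. We have
\begin{equation}\label{breg}
f_0(t)-f_0(k)-f_0'(k)(t-k)=\frac{(t-k)^2(k^2+2kt-1)}{(1+t^2)(1+k^2)^2}.
\end{equation}
On a line, $f=\cos^2\theta\,f_0(\tan\vphi)$. Hence the second derivative of $f$ along the line is positive exactly where $|\vphi|>\pi/6$. Moreover, for $q\ne p$ the difference $f(q)-T_p(q)$ has the sign of $-\cos(2\vphi_p+\vphi_q)$. Therefore
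$$
q\preceq p\quad\Longleftrightarrow\quad f(q)\ge T_p(q)\ \text{ and }\ q\cdot p\le|p|^2 ,
$$
which is a closed relation. Inequalities \eqref{adm} mean that $T_a(b)\ge f(b)$ and $T_b(a)\ge f(a)$, and $[a,b]$ is subcritical if and only if neither $a\preceq b$ nor $b\preceq a$.

For affine $\xi$, the function $(1+|q|^2)(f-\xi)$ is a nonzero polynomial of degree at most $3$ on every line. Consequently, on a subcritical segment the difference between $f$ and its chord is positive inside and has simple zeros at the endpoints.

Divide the set $\{f>T_p\}$ into the open sets $U_p$, where $q\cdot p<|p|^2$, and $V_p$, where $q\cdot p>|p|^2$. It has no other points, so $f=T_p$ on $\pl U_p$ and on $\pl V_p$.

\begin{lemma}\label{l loop}
(i) If $|p|>1$, then $U_p$ is bounded and convex and contains $0$.

(ii) If $|p|\ge1$, $q\preceq p$ and $t>1$, then $q\in U_{tp}$.

(iii) If $|p|>1/\sqrt3$ and $t>1$, then $tp\in V_p$, and $p+t(q-p)\in V_p$ for all $q\in V_p$.
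\end{lemma}

\begin{proof}
For $p=(k,0)$ and $q=(k+X,Y)$, the inequality $f(q)>T_p(q)$ reads
$$
Y^2(1+k^2-2kX)<X^2(3k^2-1+2kX).
$$
This gives (iii), and all of (i) except convexity. The intersection of $U_p$ with a line is a union of bounded components of the positivity set of a polynomial of degree at most $3$. There is at most one such component, so $U_p$ is convex. Claim (ii) follows from $\frac d{dk}T_{(k,0)}(q)=f_0''(k)(q_1-k)$.
\end{proof}

\section{Variations of an optimal body}

The first variation deletes a family of planes of support. It adapts the argument by which gradients of length between $0$ and $1$ are excluded in \cite{BFK}. The additional observation is that a segment of slopes at a singular point can serve as a part of the boundary of the deleted family.

\begin{lemma}\label{l delete}
Let $u$ be optimal, let $[a,b]\subset K(x_0)$ with $a\ne b$, and let $p\ne0$ be an extreme slope of $u$ outside the line $ab$. Suppose that $tp$ lies in the open segment $(a,b)$ for some $t\ge0$.

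(i) If $t<1$, $|c|>1$ and $p\in U_c$, then $a\in U_c$ or $b\in U_c$. In particular, $t<1$ implies that $a\preceq p$ or $b\preceq p$.

(ii) If $t>1$, then for $q=a$ or $q=b$ one has $2\vphi_p+\vphi_q\ge\pi/2$ on the line oriented from $p$ to $q$.
\end{lemma}

\begin{proof}
Let $\xi$ be affine and let $H$ be a bounded open set disjoint from $\{0\}\cup[a,b]$, such that
\begin{equation}\label{H}
f>\xi\ \text{ on } H,\qquad f\le\xi\ \text{ on }\pl H\setminus(a,b).
\end{equation}
We claim that $H$ contains no extreme slopes. Define on $\Om$
$$
\tilde u(x)=\inf_{q\notin H}\,(W(q)-q\cdot x).
$$
This function is concave and $u\le\tilde u\le W(0)=M$. If $e$ is an outer normal at $x\in\pl\Om$, replacing $q$ with $q+se$, $s>0$, does not increase $W(q)-q\cdot x$. Hence $\tilde u=u$ on $\pl\Om$, and $\int_\Om\xi(-\nabla\tilde u)=\int_\Om\xi(-\nabla u)$.

Let $x$ be regular for both functions, with $\tilde u(x)>u(x)$. Then $-\nabla u(x)\in H$. The infimum defining $\tilde u(x)$ is attained only at $q=-\nabla\tilde u(x)$. This point is not a global minimizer of the convex function $W(q)-q\cdot x$, so $q\in\pl H$. By uniqueness it is not in $(a,b)$, where $W$ is affine. Thus $f-\xi$ is positive at $-\nabla u(x)$ and nonpositive at $-\nabla\tilde u(x)$. It follows that $F(\tilde u)<F(u)$ unless $\tilde u=u$. But $\tilde u=u$ means that $-\nabla u$ takes no values in $H$. This proves the claim.

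(i) Suppose that $a,b\notin U_c$. Since $U_c$ is convex and contains $tp$, it meets the line $ab$ only within $(a,b)$. The part $H$ of $U_c$ lying strictly on the same side of this line as $p$ satisfies \eqref{H}, avoids $0$ and contains $p$, a contradiction. For the last assertion take $c=sp$ and let $s\downarrow1$.

(ii) Take $c=sp$ with $s<1$ close to $1$. If $a,b\notin V_c$, then $[c,a]$ and $[c,b]$ miss $V_c$, by Lemma \ref{l loop}(iii). The intersection $H$ of $V_c$ with the open triangle $abc$ then satisfies \eqref{H} and contains $p$, a contradiction. Letting $s\uparrow1$, we find $q\in\{a,b\}$ with $f(q)\ge T_p(q)$ and $q\cdot p\ge|p|^2$. This is the stated inequality.
\end{proof}

The second variation cuts off a small cap, as in \cite{P2}. The corresponding limit at a conical point is studied in \cite{P3}.

\begin{lemma}\label{l cut}
Let $x$ be a conical point of an optimal function and $K=K(x)$.

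(i) Every edge of $K$ is admissible.

(ii) If $K$ has a unique line of support at $p_0\in\pl K$, and this line meets $K$ only at $p_0$, then $|\vphi_{p_0}|\le\pi/6$ on it.
\end{lemma}

\begin{proof}
Take $p$ interior to $K$. Let $h$ be the support function of $K-p$, let $S=\{h\le1\}$, and put $q(y)=p+\nabla h(y)$. For almost all $y$ this is an extreme point of $K$. Compare $u$ with its minimum with the affine function $y\mapsto u(x)-\eps-p\cdot(y-x)$. Dilating about $x$ by $1/\eps$ and letting $\eps\to0$, we get
\begin{equation}\label{cap}
\int_S f(q(y))\,dy\le f(p)|S|,\qquad\text{while}\qquad \int_S q(y)\,dy=p\,|S|.
\end{equation}

(i) Let $p$ tend to a point of an edge. Every weak limit of the distributions of $q$ is carried by the closed set of extreme points of $K$ and has its barycenter on the edge. So it is carried by the endpoints of the edge. By \eqref{cap}, $f$ is not smaller than its chord on the edge, which implies \eqref{adm}.

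(ii) Use orthogonal coordinates $q-p_0=(t,n)$ with $n\ge0$ on $K$, and let $p-p_0=(0,\delta)$, $\delta\downarrow0$. Suppose that $|\vphi_{p_0}|>\pi/6$, that is, $f_{tt}(p_0)>0$. Then
$$
f(q)-T_p(q)\ge C^{-1}t^2-C(n-\delta)^2\quad\text{on }K .
$$
Indeed, near $p_0$ this is Taylor's formula, and elsewhere $n$ is bounded away from $0$. Now \eqref{cap} gives $\int_St^2\le C\int_S(n-\delta)^2\le C\int_Sn^2$.

Fix $\beta>0$. The points of $\pl K$ with $n>\beta|t|$ stay away from $p_0$. So the unit vectors $y$ for which $q(y)$ is such a point stay away from $(0,-1)$, and $h$ has a positive lower bound on them, independent of small $\delta$. Therefore $\int_Sn^2\le\beta^2\int_St^2+C(\beta)$. Choosing $\beta$ small, we see that $\int_St^2$ is bounded as $\delta\to0$.

On the other hand, $t=\pl h/\pl y_1$ and $h(0,-s)=\delta s$. For $0<s<1/(2\delta)$ the chord of $S$ on the line $y_2=-s$ has length at most $C(1+s)$, and the variation of $h$ along it is at least $1$. Hence $\int_St^2\ge C^{-1}\int_0^{1/(2\delta)}(1+s)^{-1}ds\to\infty$, a contradiction.
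\end{proof}

Next we cut by planes through a side of the base. The lemma says that an optimal body cannot become steeper only in a very thin layer along the side.

\begin{lemma}\label{l side}
Given $k\ge1$ and $\delta,\Gamma>0$, there is $\rho_0>0$ with the following property. Let the base lie in $\{x_2\ge0\}$ and contain a segment of length $L$ of the line $x_2=0$. Let $u$ be optimal, and let $E=\{u>(k+\delta)x_2\}$ lie in the strip $x_2\le\rho_0L$. Suppose that some $y\in\Om$ satisfies
$$
u(y)\ge u(x)\quad\text{and}\quad|x_1-y_1|<\Gamma(y_2-x_2)\qquad\text{for all }x\in E.
$$
Then $u\le(k+2\delta)x_2$.
\end{lemma}

\begin{proof}
Assume $L=1$. For $m\in[k+\delta,k+2\delta]$ put $w=u-mx_2$ and $E_m=\{w>0\}$. Let $d=d(m)=\max w$, and let $\rho=\rho(m)$ be the supremum of $x_2$ on $E_m$, or $0$ if $E_m$ is empty. We show that $d\le C\rho^2$, with $C$ depending only on $k,\delta,\Gamma$.

Concavity on horizontal lines gives $\int_{E_m}|\pl_1u|\le2d\rho$. The hypothesis on $y$ gives $\pl_2u\ge-\Gamma|\pl_1u|$ on $E$. It also gives $\nu_2\le\Gamma|\nu_1|$ for the outer normal $\nu$ at points of $E\cap\pl\Om$. Hence $w=0$ at the upper ends of the vertical chords of $E_m$, except for a set of $x_1$ of measure at most $2\Gamma\rho$. In particular, $\int_{E_m}\pl_2w\le2\Gamma d\rho$.

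Let $N(s)=\sqrt{1+s^2}-1$. By \eqref{breg}, the Lipschitz continuity of $f$ and the lower bound on $\pl_2u$,
$$
f(\nabla u)-f_0(m)\ge f_0'(m)\,\pl_2w+C^{-1}N(\pl_2w)-C|\pl_1u|\quad\text{on }E_m .
$$
The integral of the left side over $E_m$ is nonpositive, because $\min\{u,mx_2\}$ is a competitor. As $f_0'(m)<0$, we obtain $\int_{E_m}N(\pl_2w)\le Cd\rho$.

At the midpoints between a maximum point of $w$ and the points of the given segment we have $w\ge d/2$. So for small $\rho_0$ the function $w$ drops by at least $d/2$ along the vertical chords over a set of $x_1$ of measure $1/4$. Jensen's inequality gives $\rho N(d/2\rho)\le Cd\rho$. For small $\rho_0$ this implies $d\le C\rho^2$.

Finally, $(m'-m)\rho(m')\le d(m)$ for $m'>m$. For $m_j=k+2\delta-2^{-j}\delta$ we get $\rho(m_{j+1})\le C2^j\rho(m_j)^2$. As in De Giorgi's iteration, $\rho(m_j)\to0$ if $\rho_0$ is small.
\end{proof}

The last variation shows that a curved subcritical ridge survives approximation by optimal functions. We express the resistance through the Monge--Amp\`ere measure of $W$, following Lokutsievskiy and Zelikin \cite{LZ}.

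\begin{lemma}\label{l persist}
Let $\bar u$ be concave on an open convex set containing a smooth regular arc $X(t)$. Suppose that $K(X(t))=[a,c(t)]$ is subcritical and does not contain $0$, that $c(t)$ is continuous, and that the direction of $c(t)-a$ is strictly monotone. Suppose also that each $p\in(a,c(t))$ is a slope of $\bar u$ only at $X(t)$.

If optimal functions $u_n$, for any bases and heights, converge locally uniformly to $\bar u$, then for each $t$ they have ridge points $x_n\to X(t)$ with $K_n(x_n)\to[a,c(t)]$.
\end{lemma}

\begin{proof}
Write $p=(\alpha,s)$. Choose the coordinates so that the given segment lies on a line $s=s_0$ and the given point of the arc is the origin. The arc is perpendicular to the segment there, so we may take $t=x_2$ as its parameter, and $X_1(t)=O(t^2)$.

Fix a small $\delta>0$, and let $[\alpha_1,\alpha_2]$ be the range of $\alpha$ on the segment, shortened by $\delta$ at each end. Put $\omega(\alpha)=f(\alpha,s_0)$ and $\psi(\alpha)=\big((\alpha-\alpha_1)(\alpha_2-\alpha)\big)_+$. By subcriticality, $\omega$ exceeds its chord on $[\alpha_1,\alpha_2]$ by at least $C^{-1}\psi$. Two integrations by parts give
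\begin{equation}\label{conc}
\int_{\alpha_1}^{\alpha_2}v\,\omega''\,d\alpha\le-2C^{-1}\int_{\alpha_1}^{\alpha_2}v\,d\alpha
\end{equation}
for every concave Lipschitz function $v$ vanishing at $\alpha_1$ and $\alpha_2$.

For small $h>0$ let $Q$ be the set of points $p\in(a,c(t))$ with $|t|\le h$ and $\alpha_1\le\alpha\le\alpha_2$. Let $\chi(t)=(1-|t|/h)_+$. Define a continuous function $\Phi$ by $\Phi(p)=\chi(t)\psi(\alpha)$ on $Q$ and $\Phi=0$ elsewhere. The points at which $p\in Q$ is a slope of $u_n$ tend uniformly to the corresponding $X(t)$. We take $n$ large and write $W$ for the conjugate of $u_n$.

{\it The first variation.} Let $W_\eps$ be the convex envelope of $W+\eps\Phi$. The difference $W_\eps-W$ lies between $0$ and $\eps\Phi$, and $\Phi(0)=0$. So $W+\lambda(W_\eps-W)$ is the conjugate of a competitor for $0\le\lambda\le1$. The resistance equals $\int f\det D^2W$, where $\det D^2W$ is the Monge--Amp\`ere measure. For convex $W'$ and $W$ that agree outside a compact set,
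$$
\int f\,(\det D^2W'-\det D^2W)=\frac12\int(W'-W)\,{\cal L}(W'+W),
$$
where ${\cal L}W=f_{\alpha\alpha}W_{ss}-2f_{\alpha s}W_{\alpha s}+f_{ss}W_{\alpha\alpha}$. This is integration by parts for smooth functions, and follows in general by mollification. Letting $\lambda\to0$, we get $\int(W_\eps-W){\cal L}W\ge0$.

Let $p\in Q\cap K_n(x)$ and $\Delta(q)=W(q)-u_n(x)-q\cdot x$. The quotient $(W_\eps-W)(p)/\eps$ is the infimum of the averages of $\Phi+\Delta/\eps$ over convex combinations with barycenter $p$. The function $\Delta$ is nonnegative, vanishes exactly on $K_n(x)$ and grows linearly. Hence, as $\eps\downarrow0$, the quotient increases to $\widehat\Phi(p)$, the value at $p$ of the convex envelope of the restriction of $\Phi$ to $K_n(x)$. Thus
$$
\int_Q\widehat\Phi\ {\cal L}W\ge0 .
$$

On $Q$ we have $W_s=O(h)$ and $W_\alpha=O(h^2)$ for large $n$. So the measures $W_{ss}$ and $W_{\alpha\alpha}$ have masses $O(h)$ and $O(h^2)$ there, and by convexity $|W_{\alpha s}|$ has mass $O(h^{3/2})$. Consequently
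\begin{equation}\label{first}
\liminf_{n\to\infty}\int_Q\widehat\Phi\,\omega''(\alpha)\,W_{ss}\ge-o(h)\qquad(h\to0).
\end{equation}

{\it Slicing.} For fixed $\alpha$, the measure $W_{ss}(\alpha,\cdot)$ is the image of $dt$ under the inverse $s(\alpha,t)$ of the monotone map $s\mapsto W_s(\alpha,s)$. The point $(\alpha,s(\alpha,t))$ is a slope of $u_n$ at a point of the line $x_2=t$. So the integral in \eqref{first} equals
$$
\int_{-2h}^{2h}dt\int_{\alpha_1}^{\alpha_2}\widehat\Phi(\alpha,s(\alpha,t))\,\omega''(\alpha)\,d\alpha .
$$
Discard the countably many lines $x_2=t$ that contain conical points. For the other lines, let $Z_t$ consist of $\alpha_1$, $\alpha_2$ and those points of $[\alpha_1,\alpha_2]$ that lie in no open jump interval of $-\pl_1u_n(\cdot,t)$. Let $\psi_t$ equal $\psi$ on $Z_t$ and be affine on the complementary intervals. This function is concave on $[\alpha_1,\alpha_2]$.

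The sets $K_n(x)$ involved are points or segments lying within $o(1)$ of $[a,c(t)]$ as $n\to\infty$. On them $\Phi=\chi(t)\psi(\alpha)+o(1)$, uniformly. Hence
$$
\widehat\Phi(\alpha,s(\alpha,t))=\chi(t)\psi_t(\alpha)+o(1).
$$

Suppose that for infinitely many $n$ all the sets $Z_t$ with $|t|\le h$ meet $[\alpha_1+\delta,\alpha_2-\delta]$. Then $\int\psi_t$ has a positive lower bound independent of $h$. By \eqref{conc}, the left side of \eqref{first} is at most $-h/C(\delta)$, which is impossible for small $h$. So for all large $n$ there is a ridge point on a line $x_2=t$, $|t|\le h$, whose jump interval contains $[\alpha_1+\delta,\alpha_2-\delta]$. It is within $o(1)$ of $X(t)$. Since $\delta$ and $h$ are arbitrarily small, the lemma follows.
\end{proof}

\section{A problem of minimal resistance for cones}\label{s cone}

Here we solve a one-dimensional problem that will describe a thin cut of a corner. Let $a,b$ be linearly independent, $|b|\ge1$, and let $[a,b]$ be subcritical. Subtract an affine function from $f$ so that the difference $g$ satisfies $g(a)=g(b)=0$ and $b\cdot\nabla g(b)=0$. For $\eta\ge0$ and $0\le\sigma\le1/2$ put
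\begin{equation}\label{G}
p(\eta,\sigma)=\frac{b+\eta a}{1+\eta-\sigma},\qquad G(\eta,\sigma)=(1+\eta-\sigma)\,g(p(\eta,\sigma)).
\end{equation}
The function $G$ extends smoothly to a neighborhood of the origin, where
$$
G=G_\sigma=0,\qquad G_\eta=T_b(a)-f(a)>0,\qquad G_{\sigma\sigma}=|b|^2f_0''(|b|)>0\qquad\text{at }(0,0).
$$
Further, $G(\eta,0)$ is positive for $\eta>0$ and tends to $T_a(b)-f(b)>0$ as $\eta\to\infty$, while $G_\sigma=p\cdot\nabla g(p)-g(p)$ is bounded. Therefore we can fix $\sigma_1\in(0,1/2)$ such that $G_{\sigma\sigma}>0$ on $[0,\sigma_1]^2$ and
\begin{equation}\label{mono}
G(\eta,\sigma)>G(\eta_0,\sigma)\qquad\text{whenever }\ \eta>\eta_0\ \text{ and }\ (\eta_0,\sigma)\in[0,\sigma_1]^2 .
\end{equation}

\begin{quote}
{\bf Problem.} Given $0<\eps\le\sigma_1$, minimize
$$
J(v)=\int_0^\infty G(v-\zeta v',\,-v')\,d\zeta
$$
among convex functions $v(\zeta)\ge0$ with bounded support such that $v(0)=\eps$ and $-v'\le\sigma_1$.
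\end{quote}

Note that $0\le v-\zeta v'\le\eps$ for these functions. For small $\zeta_0>0$ let $\bar v$ vanish on $[\zeta_0,\infty)$ and solve on $[0,\zeta_0]$ the Euler equation
$$
\bar v''=\frac{2G_\eta}{\zeta^2G_{\eta\eta}+2\zeta G_{\eta\sigma}+G_{\sigma\sigma}},\qquad\bar v(\zeta_0)=\bar v'(\zeta_0)=0,
$$
with the derivatives of $G$ taken at $(\bar v-\zeta\bar v',-\bar v')$. On this interval $\bar v''=\kappa+O(\zeta_0)$ with a constant $\kappa>0$. Set
\begin{equation}\label{orders}
\eps=\bar v(0)=O(\zeta_0^2),\qquad\sigma_0=-\bar v'(0)=\kappa\zeta_0+O(\zeta_0^2).
\end{equation}

\begin{lemma}\label{l 1D}
For small $\zeta_0$ and this $\eps$, the function $\bar v$ is the unique solution of the problem.
\end{lemma}

\begin{proof}
Let $e=v-\bar v$ and $I=\int_{\zeta_0}^\infty v\,d\zeta$. After integration by parts, the linear term in the expansion of $J(v)-J(\bar v)$ is $\int\big(G_\eta+(\zeta G_\eta+G_\sigma)'\big)e\,d\zeta$. The coefficient of $e$ vanishes for $\zeta<\zeta_0$ and equals $2G_\eta(0,0)$ for $\zeta>\zeta_0$. By Taylor's formula,
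$$
J(v)-J(\bar v)\ge C^{-1}\Big(I+\int e'^2\Big)-C\int(e-\zeta e')^2 ,
$$
with $C$ independent of $\zeta_0$.

We have $\zeta_0v(2\zeta_0)\le I$ and $v\le\eps$. On $[0,2\zeta_0]$ we have $e^2\le2v(2\zeta_0)^2+4\zeta_0\int e'^2$. So this interval contributes at most $C\eps I+C\zeta_0^2\int e'^2$ to the last integral. The remaining part is at most
$$
\eps\int_{2\zeta_0}^\infty(v-\zeta v')\,d\zeta=2\eps\Big(\zeta_0v(2\zeta_0)+\int_{2\zeta_0}^\infty v\,d\zeta\Big)\le4\eps I .
$$
For small $\zeta_0$ both contributions are absorbed by the positive terms.
\end{proof}

\section{Proof of Theorem \ref{t1}}

Put $l_p(x)=-p\cdot x$. For linearly independent $a,b$ define
$$
D=\min\{l_a,l_b\},\qquad\Lambda=\{D\ge0\},
$$
and define $\gamma\in\RRR^2$ by $l_a(\gamma)=l_b(\gamma)=1$. The graph of $D$ over the angle $\Lambda$ is a roof whose edge has direction $(\gamma,1)$.

Call the pair $(a,b)$ {\it attainable} if the following holds for every $\delta>0$. There are $a',b'$ within $\delta$ of $a,b$, numbers $M,r>0$, and a convex polygon $\Om$ coinciding in $B_r$ with the angle $\{l_{a'}\ge0,\ l_{b'}\ge0\}$, such that for every base $\Om'$ with $\Om\setminus B_r\subset\Om'\subset\Om$:

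\begin{itemize}
\item[(A)] every optimal function over $\Om'$ satisfies $u\le\min\{l_{a'},l_{b'}\}$;
\item[(B)] over all bases in some neighborhood of $\Om'$, every optimal function has a top with interior points, and a ridge point $x$ such that $|x|\ge r$, the set $K(x)$ is within $\delta$ of $[a,b]$, and the angle between $(x,u(x))$ and $(\gamma,1)$ is less than $\delta$.
\end{itemize}

Attainable pairs satisfy $|a|,|b|\ge1$ and form a closed subset of the set of linearly independent pairs.

\begin{lemma}\label{l start}
Every linearly independent pair of unit vectors is attainable. One can take for $\Om$ a dilate of any convex polygon that coincides with $\Lambda$ near the origin.
\end{lemma}

\begin{proof}
Let $P$ be such a polygon, $\Om=RP$ with $R\to\infty$, and $M=1$. Fix $r$ so small that the closed disc of radius $1/2$ about $\gamma/2$ is disjoint from the closure of $B_r$.

Apply Lemma \ref{l side} with $k=1$ to each of the two sides at the origin. Here $L$ is of order $R$ and $E$ lies in a strip of width $1$. For $y$ take the center of a largest disc in $\Om$, where $u(y)=1$ by \eqref{dist}. We obtain $u\le(1+o(1))D$, which gives (A).

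Together with \eqref{dist}, this shows that $u\to D$ near $\gamma/2$, uniformly in $\Om'$. The same holds for optimal functions over bases sufficiently close to $\Om'$. Their extreme slopes near $\gamma/2$ are close to $[a,b]$ and have length at least $1$, so each is close to $a$ or to $b$.

Take a short segment crossing the line $\RRR\gamma$ near $\gamma/2$. Consider the points of the segment where $K(x)$ meets a small closed disc about $a$, and the points where it meets a small closed disc about $b$. These two closed sets are nonempty and cover the segment, so they intersect. At a common point $K(x)$ is close to $[a,b]$. There are uncountably many disjoint segments, so one of these points is a ridge point. The top has interior points by \eqref{dist}. This proves (B).
\end{proof}

Now let $(a,b)$ be attainable. Take the data of the definition for $\delta=1/n$, and dilate the base and the height so that $r=n$. Denote the polygons by $\Om_n$, the bounds in (A) by $D_n$, and the points in (B) by $x_n$. Then $D_n\to D$, and the heights tend to infinity. Let
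$$
l=\lambda l_a+\mu l_b-1\quad(\lambda,\mu>0),\qquad\Lambda'=\Lambda\cap\{l\ge0\}.
$$
Let $\Om_n'$ be the polygon $\Om_n\cap\{l\ge0\}$, or any base obtained from it by removing a part of the $1/n$-neighborhood of one of its two new vertices. Properties (A) and (B) apply to $\Om_n'$ for large $n$. Let $u_n$ be optimal over $\Om_n'$. By (A), every subsequence has a further subsequence converging locally uniformly inside $\Lambda'$. Let $u$ be such a limit.

\begin{lemma}\label{l limit}
(i) One has $0\le u\le D$, and $u(x+t\gamma)\ge u(x)+t$ for $t\ge0$.

(ii) Let $p$ lie in the open angle spanned by $a$ and $b$, and be a limit of extreme slopes $p_n$ of $u_n$ at a bounded sequence of points $y_n$. If $|c|>1$ and $p\in U_c$, then $a\preceq c$ or $b\preceq c$. This remains true for optimal functions over bases sufficiently close to $\Om_n'$.
\end{lemma}

\begin{proof}
Claim (i) follows from (A) and from the concavity of $u_n$ on $[x,x_n]$.

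In (ii), for large $n$ some point $q_n=t_np_n$ with $t_n>0$ lies in the relative interior of the segment $K_n(x_n)$. Monotonicity of slopes gives $(p_n-q_n)\cdot(y_n-x_n)\ge0$. By (B), $q_n\cdot(y_n-x_n)>0$, so $t_n\le1$. If $t_n=1$, then $K_n(y_n)\supset K_n(x_n)$ and $p_n$ is not extreme. Hence $t_n<1$. By Lemma \ref{l delete}(i), an endpoint of $K_n(x_n)$ lies in $U_c$. It remains to pass to the limit.
\end{proof}

The next lemma is the main step. By \eqref{orders}, it lengthens $b$ by an amount of order $\zeta_0$ and turns it only by $O(\zeta_0^2)$.

\begin{lemma}\label{l step}
Let $(a,b)$ be attainable and $[a,b]$ subcritical. In the notation of Section \ref{s cone}, the pair $(a,c)$ with $c=p(\eps,\sigma_0)$ is attainable for all small $\zeta_0$.
\end{lemma}

\begin{proof}
Take $l=l_a+l_b/\eps-1$. We first identify the limit $u$.

{\it Step 1. Coordinates.} In the space of points $(x,z)$ use the affine coordinates
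$$
\tau=1-l_a(x)+z,\qquad w=l_b(x)-z,\qquad z .
$$
By Lemma \ref{l limit}(i), the body $\{x\in\Lambda',\ 0\le z\le u(x)\}$ lies in $\{\tau\le1,\ w\ge0,\ z\ge0\}$. It is mapped into itself by translations that decrease $\tau$, increase $w$ or increase $z$. So it is the epigraph of a convex function $w(\tau,z)\ge0$ on $\{\tau\le1,\ z\ge0\}$, with
$$
w(\tau,0)=\eps\tau_+,\qquad\eta:=\pl_\tau w\ge0,\qquad\sigma:=-\pl_zw\ge0 .
$$
Comparing with the values at $(0,0)$ and $(1,0)$, we get
\begin{equation}\label{supp}
w+\sigma z\le\eta\tau,\qquad w+\sigma z\le\eps .
\end{equation}

Fix a small $\delta>0$, and let $x_2$ denote the distance from the line $l=0$. For small $\eps$, the part of $\Lambda'$ where $D>(|b|+\delta)x_2$ is a triangle of height $O(\eps/\delta)$ over the new side. The length of this side stays between two positive constants as $\eps\to0$. By (A), Lemma \ref{l side} applies to $u_n$ for small $\eps$ and large $n$, with $k=|b|$ and with $y$ a fixed large multiple of $\gamma$. Hence $u\le(|b|+2\delta)x_2$. For small $\delta$ and $\eps$ this implies $w\ge\eps\tau-\sigma_1z$. Therefore $\sigma\le\sigma_1$, and $u=0$ on $\pl\Lambda'$.

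The graph of $u$ consists of a face in the plane $\tau=1$, with slope $a$, and of the graph of $w$, where the slope is $p(\eta,\sigma)$.

{\it Step 2. One has $u=D$ outside a bounded set.} At a regular point with $\eta>0$, the slope $p=p(\eta,\sigma)$ satisfies $a\preceq p$ or $b\preceq p$. This follows from Lemma \ref{l limit}(ii) applied to $U_{sp}$, $s\downarrow1$. We claim that
\begin{equation}\label{sig}
\sigma\ge C^{-1}\min\{\eta,1\}.
\end{equation}
Otherwise $\sigma/\min\{\eta,1\}\to0$ along a sequence of such slopes. The vectors $p-b$ and $p-a$ are positive multiples of $a-b+(\sigma/\eta)b$ and $b-a+\sigma a$. So $p$ approaches $[a,b]$, and the line oriented from $b$ to $p$ tends to the line oriented from $b$ to $a$. If $b\preceq p$ along a subsequence, then $2\vphi_a+\vphi_b\ge\pi/2$ on the latter line, that is, $b\preceq a$. Similarly, $a\preceq p$ leads to $a\preceq b$. Both contradict subcriticality, and \eqref{sig} is proved.

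Where $w>0$, \eqref{supp} gives $\tau>0$, $\eta>0$ and $\sigma z\le\min\{\eta,1\}$. By \eqref{sig}, $z\le C$ there, as required.

{\it Step 3. A competitor.} Let $\bar w(\tau,z)=\tau\bar v(z/\tau)$ for $\tau>0$, and $\bar w=0$ for $\tau\le0$. This is the maximum of the linear functions $\bar\eta\tau-\bar\sigma z$, where $(\bar\eta,\bar\sigma)$ runs over the values of $(\bar v-\zeta\bar v',-\bar v')$. It corresponds to the concave function
$$
\bar u=\min\Big\{l_a,\ \min_{(\bar\eta,\bar\sigma)}\frac{l_b+\bar\eta(l_a-1)}{1+\bar\eta-\bar\sigma}\Big\},
$$
which is Lipschitz on the plane and vanishes on $\pl\Lambda'$. Choose $R$ so that $u=\bar u=D$ on $\Lambda'\setminus B_R$. We claim that
\begin{equation}\label{comp}
\int_{\Lambda'}\big(f(\nabla u)-f(\nabla\bar u)\big)\,dx\le0 .
\end{equation}

Fix $\beta>0$. Let $h_n$ be the least concave function on $\Om_n'$ that is not smaller than $u_n$ on $\Om_n'$ and not smaller than $\bar u-\beta$ on $\Om_n'\cap B_R$. For large $n$ we have $h_n=u_n$ outside $B_{3R}$. Indeed, let $\ell$ be an affine function supporting $u_n$ at a point outside $B_{3R}$. Join this point to $x\in\Om_n'\cap B_R$, and let $x',x''$ be the points of the segment with $|x'|=2R$ and $|x''|=3R$. Then $x=x'+t(x'-x'')$ with $0\le t\le3$. The function $\ell-u_n$ is nonnegative and does not increase from $x'$ to $x''$. Also, $u_n-D\to0$ uniformly on $\Om_n'\cap\{2R\le|x|\le3R\}$. Hence
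$$
\ell(x)\ge u_n(x')+t\big(u_n(x')-u_n(x'')\big)\ge D(x)-o(1)\ge\bar u(x)-\beta ,
$$
so that $\ell\ge h_n$.

Now put $\tilde u_n=\min\{h_n,\ \bar u+\beta(1+l_a+l_b)\}$. On $\Om_n'$ we have $l_a+l_b\ge C^{-1}|x|$ and $|D_n-D|\le o(1)|x|$. So for large $n$ the function $\tilde u_n$ is a competitor, and it equals $u_n$ outside $B_{3R}$. Inside $B_{3R}$ it differs from $\bar u$ by at most $C\beta+o(1)$. Letting $\beta\to0$ slowly in $F(u_n)\le F(\tilde u_n)$, we obtain \eqref{comp}.

{\it Step 4. One has $u=\bar u$.} The difference $u-\bar u$ has bounded support and vanishes on $\pl\Lambda'$, so $f$ may be replaced with $g$ in \eqref{comp}. The face with slope $a$ then contributes nothing. On the graph of $w$ we have $|\det(a,b)|\,dx=(1+\eta-\sigma)\,d\tau\,dz$. Thus \eqref{comp} becomes
$$
\int_0^1\!\!\int_0^\infty G(\eta,\sigma)\,dz\,d\tau\le\int_0^1\tau J(\bar v)\,d\tau .
$$
The functions $v_\tau(\zeta)=w(\tau,\tau\zeta)/\tau$ belong to the class of Section \ref{s cone}. At $z=\tau\zeta$ we have $\sigma=-v_\tau'$ and, by \eqref{supp}, $\eta\ge v_\tau-\zeta v_\tau'$. By \eqref{mono}, the left side is at least $\int_0^1\tau J(v_\tau)\,d\tau$. Lemma \ref{l 1D} gives $v_\tau=\bar v$ for almost all $\tau$, that is, $u=\bar u$.

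So $u_n\to\bar u$ for every choice of $\Om_n'$ and $u_n$. The same is then true for optimal functions over bases sufficiently close to $\Om_n'$.

{\it Step 5. The new corner.} We verify the definition for $(a,c)$ using the polygon $\Om_n\cap\{l\ge0\}$ with $n$ large, $r=1/n$, and the origin moved to the vertex where the new side meets the side with normal close to $a$. It suffices to do this along an arbitrary sequence $\Om_n'$.

The bound in (A) for the old side is inherited. For the new side we have $\bar u\le|c|x_2$. For each $\delta>0$, the convex sets $\{u_n>(|c|+\delta)x_2\}$ are uniformly bounded, since $u_n\le D_n$. Their heights tend to $0$: otherwise, joining a high point to the middle of the side, we would contradict $u_n\to\bar u$. Lemma \ref{l side} gives $u_n\le(|c|+2\delta)x_2$, and (A) follows.

The function $\bar u$ has the ridge $\tau=1$, $w=\bar v(z)$, $0<z<\zeta_0$. Its sets of slopes are the segments $[a,c(z)]$ with $c(z)=p(\bar v-z\bar v',-\bar v')$. They are subcritical for small $\zeta_0$. Since $\bar v''>0$, the direction of $c(z)-a$ is strictly monotone. For the same reason, a plane of support with slope in $(a,c(z))$ touches the body at one point only. So Lemma \ref{l persist} applies. As $z\to0$, we have $c(z)\to c$, and the direction from the new vertex to the point of the ridge tends to the direction of the edge of the roof for $(a,c)$. Applying the lemma at a small fixed $z$, we obtain the ridge point required in (B). The assertion on the top is inherited.
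\end{proof}

We can now finish the proof of Theorem \ref{t1}. Let ${\cal S}$ be the open set of linearly independent pairs with $[a,b]$ subcritical, and let ${\cal A}\subset{\cal S}$ be the relatively closed subset of attainable pairs. By Lemma \ref{l step} and \eqref{orders},
$$
{\rm dist}\big((a,(1+\sigma_0)b),\,{\cal A}\big)=O(\sigma_0^2)\quad\text{as }\sigma_0\downarrow0,\qquad\text{for each }(a,b)\in{\cal A}.
$$
Nagumo's theorem \cite{Na} states that a relatively closed subset ${\cal A}$ of an open set is forward invariant under a locally Lipschitz vector field $Y$ if $\liminf_{t\downarrow0}t^{-1}{\rm dist}(y+tY(y),{\cal A})=0$ for all $y\in{\cal A}$. Apply it to $Y(a,b)=(0,b)$ and, by symmetry, to $Y(a,b)=(a,0)$. We conclude that either vector of a pair in ${\cal A}$ can be lengthened without leaving ${\cal A}$, as long as the pair stays in ${\cal S}$.

Let $(a,b)\in{\cal S}$ with $1\le|a|\le|b|$. Start from $(a/|a|,b/|b|)$, which is attainable by Lemma \ref{l start}. Independent pairs of vectors of equal length lie in ${\cal S}$. So, lengthening the two vectors alternately by small amounts, we reach $(a,|a|b/|b|)$. Then lengthen the second vector to $b$. The intermediate pairs $(a,tb)$ lie in ${\cal S}$. Indeed, $tb\preceq a$ is excluded by the lengths, and $a\preceq tb$ would imply $a\preceq b$ by Lemma \ref{l loop}(ii). Thus $(a,b)$ is attainable, and (B) gives the assertion of the theorem for $[a,b]$.

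Every admissible segment with nonzero endpoints is a limit of the segments just treated. To see this, first increase $\theta$ slightly, so that $\theta>0$ and both lengths exceed $1$, and then move $(\vphi_1,\vphi_2)$ into the interior of the triangle \eqref{adm}.

The remaining admissible segments are $[0,a]$ with $|a|=1$. For the bases in the proof of Lemma \ref{l start}, the optimal functions tend to $\min\{1,l_a\}$ near a fixed point with $l_a=1$ and $l_b$ large. Their extreme slopes there are close to $0$ or to $a$. The connectedness argument of that proof gives the required ridge point. Theorem \ref{t1} is proved.

\section{Proof of Theorem \ref{t2}}

Suppose that $0$ is interior to $K$. Then $u(x)=M$ and the set $\{u>M-t\}$ has area $O(t^2)$. The function $\frac M{M-t}\min\{u,M-t\}$ has resistance at most $F(u)-C^{-1}t+O(t^2)$, which is impossible. The edges of $K$ are admissible by Lemma \ref{l cut}(i).

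(a) If $0$ is an extreme point of $K$, it is isolated among the extreme points. So it is the endpoint of two edges, which are critical because they are admissible. If $0$ lies inside an edge, this edge is $[a,b]$.

Let now $0\notin K$. No admissible segment lies on an open ray from the origin, so the extreme rays meet $K$ only at $a$ and $b$. Suppose that the inner arc contains an extreme point $p\ne a,b$. Lemma \ref{l delete}(ii) applies to any two points of this arc on opposite sides of $p$. Hence its inequality holds for all points $q$ of the arc on one side of $p$. Letting $q\to p$, we find $\vphi_p\ge\pi/6$ on the half-tangent pointing to that side.

Move along the arc in this direction, and let $\vartheta$ be the angle between the radius vector $q$ and the forward half-tangent. On the half-tangent,
$$
\sin\vphi_q=\frac{|q|\cos\vartheta}{\sqrt{1+|q|^2}}.
$$
The angle $\vartheta$ is acute at $p$. It strictly decreases, since the arc is convex towards the origin. Therefore $|q|$ increases, and $\vphi_q>\pi/6$ on the rest of the arc. By \eqref{adm}, this part of the arc contains no edge. All but countably many of its points then contradict Lemma \ref{l cut}(ii). Claim (a) is proved.

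(b) Let $p\ne a,b$ be an extreme point on the outer arc. Lemma \ref{l delete}(i) applies to any two points of this arc on opposite sides of $p$. Hence either $q\preceq p$ for all $q$ preceding $p$, or $q\preceq p$ for all $q$ following $p$.

Let the initial group consist of $a$ and the points $p\ne a,b$ with the first property. Let the final group consist of the other extreme points of the arc. If $p$ is in the final group, all later points satisfy $q\preceq p$. They are therefore shorter than $p$ and cannot be in the initial group. Claim (b) is proved.

An admissible edge $[q,p]$ with $q\preceq p$ is critical. So the only edges that may fail to be critical are the inner edge $[a,b]$ and an edge joining the two groups. Theorem \ref{t2} is proved.

\section{Proof of Theorem \ref{t3}}

Let $\triangle$ be the closed triangle $abc$. At $a$ and $b$ the function $f-T_c$ vanishes and has nonzero gradient. So $a$ and $b$ are smooth points of $\pl U_c$, and $\triangle$ lies in the closure of the convex set $U_c$. On a line, $f-T_c$ has at most three zeros counted with multiplicity. Hence $\triangle\setminus\{a,b,c\}\subset U_c$. In particular, the line $ab$ crosses $\pl U_c$ transversally, and $[a,b]$ is subcritical. By the proof of Theorem \ref{t1}, the pair $(a,b)$ is attainable.

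Use the construction preceding Lemma \ref{l limit}, with $l=l_c-1$ and $\Om_n'=\Om_n\cap\{l\ge0\}$. Every point of $\triangle\setminus\{a,b,c\}$ lies in $U_{tc}$ for some $t<1$ close to $1$. By Lemma \ref{l loop}(ii), neither $a\preceq tc$ nor $b\preceq tc$. So Lemma \ref{l limit}(ii) yields:

\begin{itemize}
\item[($*$)] if extreme slopes of $u_n$ at a bounded sequence of points converge to a point of $\triangle$, this point is a vertex.
\end{itemize}

Let us show that every limit $u$ satisfies $u\le l$. The argument is that of Weierstrass, with the planes through the new side as a field of extremals. The functions $\min\{u_n,l\}$ are competitors. Since $\lambda+\mu>1$, they differ from $u_n$ only in a fixed bounded set. Hence the bounded convex set $E=\{u>l\}$ satisfies
\begin{equation}\label{E}
\int_E\big(f(\nabla u)-f(c)\big)\,dx\le0 .
\end{equation}

The tangent plane of $u$ at a regular point $x$ is nonnegative on $\Lambda'$. So it equals $t_1l_a+t_2l_b+t_3l+t_4$ with all $t_i\ge0$. Put $m=u(x)/l(x)>0$. Evaluating at $x$ and using $u\le D$, we get $t_1+t_2+t_3/m\le1$. Therefore
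\begin{equation}\label{hull}
p:=-\nabla u(x)\in{\rm conv}\{0,a,b,mc\}.
\end{equation}
In $E$ we have $m>1$, and $0,a,b\in U_{mc}$ by Lemma \ref{l loop}. Thus $f(p)\ge T_{mc}(p)$, with equality only for $p=mc$. In orthogonal coordinates with $x_2=l/|c|$ this reads
$$
f(\nabla u)\ge\frac{\pl}{\pl x_2}\Big(x_2\,f_0\big(u/x_2\big)\Big).
$$
At each end of a chord of $E$ parallel to the $x_2$-axis, either $x_2=0$ or $u/x_2=|c|$. Integration along these chords gives the inequality opposite to \eqref{E}. So $p=mc$ almost everywhere in $E$, which means that $m$ is constant along the chords. But $m>1$ inside a chord and $m=1$ at its upper end. Hence $E$ is empty.

Now $m\le1$ in \eqref{hull}, and $-p\cdot\gamma\ge1$ by Lemma \ref{l limit}(i). Hence $p\in\triangle$, and by ($*$) the only values of $-\nabla u$ are $a$, $b$ and $c$. Since the tangent planes are nonnegative on $\Lambda'$, it follows that
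$$
u=\min\{l_a,l_b,l\}.
$$
So all optimal functions over $\Om_n'$, and over bases sufficiently close to $\Om_n'$, converge to this function, and ($*$) holds for them.

Let $p_0$ be the centroid of $\triangle$. It is a slope of $u$ only at the interior point $y$ of $\Lambda'$ where $l_a=l_b=l$, and $K(y)=\triangle$. So there are points $y_n\to y$ with $p_0\in K_n(y_n)$. By ($*$), the extreme points of $K_n(y_n)$ accumulate only at $a$, $b$ and $c$. Their convex hull contains $p_0$, so they approach all three. Thus $K_n(y_n)\to\triangle$. For large $n$ the point $y_n$ is conical, and it lies below the top because $0\notin\triangle$. The top has interior points by (B). Theorem \ref{t3} is proved.

\begin{proof}[Proof of Corollary \ref{c2}]
Choose a polygon in the given neighborhood. In suitable coordinates it has a vertex at the origin with outer normals $a,b=(\cos\beta,\pm\sin\beta)$, $0<\beta<\pi/2$. The equation
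$$
k^4-4k^2+4k\cos\beta-1=0
$$
has a root $k>1$. For $c=(k,0)$ it says that $T_c(a)=T_c(b)=1/2$, so $[a,c]$ and $[b,c]$ are critical. By Lemma \ref{l start}, the polygons $\Om_n$ in the preceding proof can be taken to be dilates of the chosen one. After undoing the dilation, the part cut off shrinks to a point as $n\to\infty$.
\end{proof}

\end{document}
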